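\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfu}{\mathbf{u}}
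\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}

\title{John Ellipsoids via Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Woodruff and Yasuda \cite{WY2024} on the time needed to approximate the John ellipsoid of a symmetric polytope with $n$ constraints in $d$ dimensions. Our algorithm repairs violated constraints that it finds by sampling, raises the sampling weights of those it missed, and returns an average over $O(\eps^{-1})$ rounds. The analysis tracks one determinant and one sum of weights. It uses no matrix Chernoff bound, no tail bounds for products of random variables, and no convergence theorem for the leverage score iteration. It also removes the $\eps^{-1}nd\log(n/d)$ term from the running time.
\end{abstract}

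\section{Introduction}

In the symmetric \emph{John ellipsoid} problem, we are given an $n\times d$ matrix $\bfA$ with rows $\bfa_1,\dots,\bfa_n$, where $n\geq d$, and we seek the ellipsoid of largest volume inside the polytope $P=\{\bfx:\norm{\bfA\bfx}_\infty\leq1\}$. John \cite{Joh1948} proved that this ellipsoid contains $P$ after a dilation by $\sqrt d$. We study the usual approximate version, which asks for an ellipsoid $Q$ with
\begin{equation}\label{eq:guarantee}
    \frac1{\sqrt{1+\eps}}\cdot Q\subseteq P\subseteq\sqrt d\cdot Q.
\end{equation}
Writing $Q=\{\bfx:\bfx^\top\bfM\bfx\leq1\}$, this is the same as
\begin{equation}\label{eq:quadratic}
    \frac{\norm{\bfA\bfx}_\infty^2}{1+\eps}\leq\bfx^\top\bfM\bfx\leq d\,\norm{\bfA\bfx}_\infty^2
    \qquad\mbox{for all $\bfx\in\mathbb R^d$.}
\end{equation}

Such ellipsoids are used in experiment design, convex optimization and sampling. The book of Todd \cite{Tod2016} covers the classical algorithms and many of their uses.

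\subsection{John ellipsoids via leverage scores and lazy updates}

The left inequality of \eqref{eq:quadratic} can be checked one row at a time, using the following quantity.

\begin{Definition}[Score]
The \emph{score} of row $i$ under a positive definite matrix $\bfM$ is $\sigma_i(\bfM)=\bfa_i^\top\bfM^{-1}\bfa_i$.
\end{Definition}

Indeed, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
    \langle\bfa_i,\bfx\rangle^2\leq\sigma_i(\bfM)\cdot\bfx^\top\bfM\bfx.
\end{equation}
Cohen, Cousins, Lee and Yang \cite{CCLY2019} take $\bfM=\bfA^\top\diag(\bfw)\bfA$ and repeatedly replace each weight $\bfw_i$ by the leverage score $\bfw_i\sigma_i(\bfM)$. They show that the average of $O(\eps^{-1}\log(n/d))$ iterates satisfies \eqref{eq:quadratic}. The main theorem of Woodruff and Yasuda \cite[Theorem 1.6]{WY2024} speeds up this iteration, and achieves \eqref{eq:guarantee} with probability $1-1/\poly(n)$ in time
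\begin{equation}\label{eq:wy}
    O(\eps^{-1}nd)\bigl(\log(n/d)+\poly\log(\eps^{-1}\log n)\bigr)+O(n)\poly(\eps^{-1}\log n)+O(n^{0.1})d^{\omega+1}\eps^{-3}(\log n)^2,
\end{equation}
where $\omega\geq2$ is such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ time.

Most of their proof goes into following the iteration faithfully. It keeps crude weights for all rows, and bounds their drift by tail estimates for products of $\chi^2$ variables. It keeps accurate weights for a sample of rows, and turns them into spectral approximations by the leverage score sampling theorem. It periodically recomputes all weights by fast matrix multiplication, and finally appeals to a convergence theorem of \cite{CCLY2019} for inexact iterates.

Later work on John ellipsoids includes a better dependence on $\eps$ after an instance-dependent setup cost \cite{LYJGH2026}, and a shorter iteration when a fraction of the constraints may be dropped \cite{MOS2026}. We know of no other proof of the bound \eqref{eq:wy}.

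\subsection{Our results}

We prove the theorem of \cite{WY2024}, in a slightly stronger form, with an algorithm that does not simulate the leverage score iteration. The proof quotes two results, the Johnson--Lindenstrauss lemma and Coppersmith's rectangular matrix multiplication. Both are also used in \cite{WY2024}, and here they appear only in Section~\ref{sec:flag}. Table~\ref{tab:times} compares the running times.

\begin{table}[ht]
\caption{Time to achieve \eqref{eq:guarantee} for dense matrices. Only the leading term for $n\gg d\gg\poly(\eps^{-1}\log n)$ is shown.}
\label{tab:times}
\centering
\begin{tabular}{lll}
\toprule
 & Running time & Rounds that read all of $\bfA$ \\
\midrule
\cite{CCLY2019}, exact scores & $O(\eps^{-1}nd^{\omega-1})\log(n/d)$ & $O(\eps^{-1}\log(n/d))$ \\
\cite{WY2024} & $O(\eps^{-1}nd)(\log(n/d)+\poly\log(\eps^{-1}\log n))$ & $O(\eps^{-1}\log(n/d))$ \\
Theorem~\ref{thm:main} & $O(\eps^{-1}nd)\poly\log(\eps^{-1}\log n)$ & $O(\eps^{-1})$ \\
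\bottomrule
\end{tabular}
\end{table}

\subsubsection{Finding large scores via fast matrix multiplication}
\label{sec:flag}

We keep one idea from \cite{WY2024}: the Gaussian score estimates of \cite{SS2011} can be evaluated by rectangular matrix multiplication. We state the two tools and then give the argument in full.

\begin{Theorem}[\cite{JL1984,DG2003}]\label{thm:jl}
For $\eta,\gamma\in(0,1/2)$ there is an integer $k=O(\eta^{-2}\log(n/\gamma))$ with the following property. Fix $\bfy_1,\dots,\bfy_n\in\mathbb R^d$, and let $\bfG\in\mathbb R^{d\times k}$ have independent standard Gaussian entries. With probability at least $1-\gamma$, every $i$ satisfies
\[
    (1-\eta/4)\norm{\bfy_i}_2^2\leq\tfrac1k\norm{\bfG^\top\bfy_i}_2^2\leq(1+\eta/4)\norm{\bfy_i}_2^2.
\]
\end{Theorem}

\begin{Theorem}[\cite{Cop1982}; see also \cite{Wil2011}]\label{thm:cop}
The product of an $N\times N$ matrix and an $N\times\lfloor N^{0.1}\rfloor$ matrix can be computed with $O(N^2\poly\log N)$ arithmetic operations.
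\end{Theorem}

\begin{Lemma}\label{lem:flag}
Let $\eta,\gamma,k$ be as in Theorem~\ref{thm:jl}. Given $\bfM\succ0$, in time $O(nd)\poly\log k+O(n)\poly(k)+O(d^3)$ we can compute a set $F\subseteq[n]$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{eq:flag}
    \{i:\sigma_i(\bfM)>1+2\eta\}\subseteq F\subseteq\{i:\sigma_i(\bfM)>1+\eta\}.
\end{equation}
\end{Lemma}
\begin{proof}
Compute a Cholesky factorization $\bfM^{-1}=\bfR\bfR^\top$, so that $\sigma_i(\bfM)=\norm{\bfR^\top\bfa_i}_2^2$. Put $i$ in $F$ if row $i$ of $\bfA\bfR\bfG$ has squared norm greater than $(1+3\eta/2)k$. Theorem~\ref{thm:jl} gives \eqref{eq:flag}, because
\[
    (1+\eta)(1+\eta/4)\leq1+3\eta/2\leq(1+2\eta)(1-\eta/4).
\]
Computing $\bfR$ and $\bfR\bfG$ takes $O(d^3+d^2k)=O(d^3+k^3)$ time. To multiply $\bfA$ by $\bfR\bfG$, let $N=k^{10}$, pad with zeros, and apply Theorem~\ref{thm:cop} to each of the $\lceil n/N\rceil\lceil d/N\rceil$ blocks of $\bfA$ of size $N\times N$. This takes $O((n+N)(d+N))\poly\log k$ time, which is within the claimed bound as $d\leq n$.
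\end{proof}

\subsubsection{John ellipsoids via boosting}

Our main result is the following. Each of its terms is bounded by the corresponding term of \eqref{eq:wy}.

\begin{Theorem}\label{thm:main}
Fix an integer constant $c\geq1$. On input $\bfA\in\mathbb R^{n\times d}$ and $\eps\in(0,1)$, Algorithm~\ref{alg:main} takes time
\[
    O(\eps^{-1}nd)\poly\log(\eps^{-1}\log n)+O(n)\poly(\eps^{-1}\log n)+O(n^{0.1})\bigl(d^{\omega+1}+d^3\eps^{-3}(\log n)^2\bigr),
\]
and with probability at least $1-n^{-c}$ its output $Q$ satisfies $\frac1{\sqrt{1+\eps}}\cdot Q\subseteq P\subseteq\sqrt d\cdot Q$.
\end{Theorem}

We outline the proof here and give it in Section~\ref{sec:fast}. The right inequality of \eqref{eq:quadratic} is preserved by averaging. For an average of matrices to satisfy the left inequality, it is enough by \eqref{eq:cs} that each row has score $1+O(\eps)$ under all but an $O(\eps)$ fraction of them. Its other scores may be arbitrarily large. So we look for $T=\Theta(\eps^{-1})$ matrices such that each row has a large score only $O(1)$ times.

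We find one matrix per round, keeping a weight on each row.
\begin{itemize}
    \item We sample rows by weight and make a rank-one update when we see a large score. Each update raises the determinant, so there are few updates in the whole run. Once a large sample shows no large score, the rows with large scores carry at most an $n^{-0.1}/T$ fraction of the weight.
    \item We locate these rows by Lemma~\ref{lem:flag} and multiply their weights by $n^{0.1}$.
\end{itemize}
The total weight starts at $n$ and grows by a factor of at most $1+1/T$ per round. It therefore stays below $en$, and no row can be reweighted more than a constant number of times.

The parts of this argument have well-known origins. The update is a fixed-length version of the Frank--Wolfe step for D-optimal design \cite{Wyn1970,Kha1996}. Testing a candidate on a fresh sample until no counterexample appears is due to Angluin \cite{Ang1988}. Reweighting violated constraints is Clarkson's method \cite{Cla1995}, which \cite{AKZ2019} run with a multiplier polynomial in $n$, and combining the rounds by a vote is boosting \cite{Fre1995}. The closest analysis that we know is Assadi's, for streaming matchings \cite{Ass2024}. There a bound on the total weight shows that each edge is left uncovered in only an $\eps$ fraction of the rounds, and larger samples give $O(\eps^{-1})$ rounds. Our contribution is to observe that such a guarantee suffices for John ellipsoids, and that it can be met within the time \eqref{eq:wy}.

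\subsection{Notation}

We write $\preceq$ for the L\"owner order and $\norm{\cdot}_F$ for the Frobenius norm. Real arithmetic, square roots, and uniform or Gaussian random draws have unit cost. We assume that $n\geq3$, repeating rows if necessary, and that $\bfA$ has rank $d$, so that $P$ is bounded (but see Remark~\ref{rem:rank}). Throughout Section~\ref{sec:fast},
\[
    \eta=\eps/4,\qquad K=\lceil n^{0.1}\rceil,\qquad\delta=n^{-c-1},\qquad q=10(c+1).
\]

\section{Fast algorithms}
\label{sec:fast}

\subsection{Maintaining the quadratic}

Call a positive semidefinite matrix $\bfM$ \emph{admissible} if $\bfx^\top\bfM\bfx\leq d\norm{\bfA\bfx}_\infty^2$ for all $\bfx$. The admissible matrices form a convex set that contains every $d\,\bfa_i\bfa_i^\top$, and they all satisfy $\bfM\preceq d\,\bfA^\top\bfA$.

\subsubsection{The initial quadratic}

We would like to start from a multiple of $\bfA^\top\bfA$, but this product is too expensive. An approximation within a $\poly(n)$ factor will do. We get one from CountSketch \cite{CW2013}, by the second moment calculation of \cite{MM2013,NN2013}.

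\begin{Lemma}\label{lem:start}
In time $O(nd+Kd^{\omega+1})$ we can compute an admissible $\bfM^{(0)}$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:start}
    \bfA^\top\bfA\preceq2qn^2\,\bfM^{(0)}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $r=8Kd^2$, and let $\bfS\in\mathbb R^{r\times n}$ have independent columns, each uniform in $\{\pm\bfe_1,\dots,\pm\bfe_r\}$. Let $\bfM^{(0)}$ be the average of $q$ independent copies of $n^{-2}(\bfS\bfA)^\top\bfS\bfA$. Each copy takes $O(nd+rd^{\omega-1})$ time, and is admissible because $\norm{\bfS\bfy}_2\leq\norm{\bfy}_1\leq n\norm{\bfy}_\infty$ for all $\bfy$.

Let the columns of $\bfV\in\mathbb R^{n\times d}$ be an orthonormal basis for the column space of $\bfA$, and let $\bfv_i$ be the rows of $\bfV$. Then
\[
    \bfD:=(\bfS\bfV)^\top\bfS\bfV-\bfI=\sum_{i<j}\langle\bfS\bfe_i,\bfS\bfe_j\rangle(\bfv_i\bfv_j^\top+\bfv_j\bfv_i^\top).
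\]
The coefficients are uncorrelated, with mean $0$ and variance $1/r$. Since $\sum_i\norm{\bfv_i}_2^2=d$,
\[
    \E\norm{\bfD}_F^2\leq\frac4r\sum_{i<j}\norm{\bfv_i}_2^2\norm{\bfv_j}_2^2\leq\frac{2d^2}r=\frac1{4K}.
\]
By Markov's inequality, with probability at least $1-1/K$ we have $\norm{\bfD}_F\leq1/2$, and hence $\bfA^\top\bfA\preceq2(\bfS\bfA)^\top\bfS\bfA$. One such copy gives \eqref{eq:start}, and all $q$ copies fail with probability at most $K^{-q}\leq\delta$.
\end{proof}

\subsubsection{Bounds on the number of updates}

Say that row $i$ is \emph{violated} by $\bfM\succ0$ if $\sigma_i(\bfM)>1+\eta$. An \emph{update} on a violated row $i$ is the step
\begin{equation}\label{eq:update}
    \bfM\gets\frac{\bfM+\eta\,\bfa_i\bfa_i^\top}{1+\eta/d}.
\end{equation}

\begin{Lemma}\label{lem:updates}
Let $\bfM^{(0)}$ be admissible and satisfy \eqref{eq:start}. Any sequence of updates starting from $\bfM^{(0)}$ keeps $\bfM$ admissible and positive definite, and has length at most $s:=\lceil5\eta^{-2}d\ln(2qn^3)\rceil$.
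\end{Lemma}
\begin{proof}
By \eqref{eq:start}, $\bfM^{(0)}\succ0$. An update preserves positive definiteness, and preserves admissibility because it is a convex combination of $\bfM$ and $d\,\bfa_i\bfa_i^\top$. Since $\det(\bfM+\eta\bfa_i\bfa_i^\top)=(1+\eta\sigma_i(\bfM))\det\bfM$, it increases $\ln\det\bfM$ by
\[
    \ln(1+\eta\sigma_i(\bfM))-d\ln(1+\eta/d)\geq\ln(1+\eta+\eta^2)-\eta\geq\eta^2-\frac{(\eta+\eta^2)^2}2\geq\frac{\eta^2}5,
\]
where we used $z-z^2/2\leq\ln(1+z)\leq z$ for $z\geq0$, and $\eta\leq1/4$. On the other hand, $\bfM\preceq d\,\bfA^\top\bfA\preceq2qn^3\,\bfM^{(0)}$ at all times, so the total increase is at most $d\ln(2qn^3)$.
\end{proof}

\subsection{Full algorithm}

Algorithm~\ref{alg:main} alternates between sampled updates and reweighting. The matrix $\bfM$ carries over from one round to the next, so Lemma~\ref{lem:updates} bounds the updates of all rounds together.

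\begin{algorithm}[ht]
\caption{John ellipsoids via boosting}
\label{alg:main}
\begin{algorithmic}[1]
  \Function{BoostedJohnEllipsoid}{$\bfA$, $\eps$}
  \State Set $T=\lceil20/\eta\rceil$ and $m=\lceil KT\ln((s+T)/\delta)\rceil$.
  \State Set $\bfM\gets\bfM^{(0)}$ (Lemma~\ref{lem:start}), and $\bfu_i\gets1$ for all $i\in[n]$.
  \For{$t=1$ to $T$}
    \Repeat
      \State Draw a fresh batch of $m$ independent rows, with probabilities proportional to $\bfu$.
      \State If the batch contains a row violated by $\bfM$, apply \eqref{eq:update} to the first such row.
    \Until{a batch causes no update}
    \State Set $\bfM^{(t)}\gets\bfM$, and compute $F^{(t)}$ from $\bfM^{(t)}$ by Lemma~\ref{lem:flag} with $\gamma=\delta/T$.\label{line:flag}
    \State Set $\bfu_i\gets K\bfu_i$ for all $i\in F^{(t)}$.\label{line:reweight}
  \EndFor
  \State \Return $Q=\{\bfx:\bfx^\top\overline\bfM\bfx\leq1\}$, where $\overline\bfM=\frac1T\sum_{t=1}^T\bfM^{(t)}$.
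  \EndFunction
\end{algorithmic}
\end{algorithm}

So that the time bound holds on every run, the algorithm gives up if $\bfM^{(0)}$ is singular or if it makes more than $s$ updates. Neither happens when \eqref{eq:start} holds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with correctness. Every batch causes an update or ends a round, so under \eqref{eq:start} there are at most $s+T$ batches. Call a batch \emph{unlucky} if it contains no violated row although, when it is drawn, the violated rows carry more than a $1/(KT)$ fraction of the weight $\norm{\bfu}_1$. Conditioned on the past, a batch is unlucky with probability at most
\[
    \Bigl(1-\frac1{KT}\Bigr)^m\leq\frac{\delta}{s+T}.
\]
Each execution of Line~\ref{line:flag} uses a fresh Gaussian matrix and fails with probability at most $\delta/T$. Hence, with probability at least $1-3\delta\geq1-n^{-c}$, the bound \eqref{eq:start} holds, no batch is unlucky, and every $F^{(t)}$ satisfies \eqref{eq:flag}. Assume this event.

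The last batch of round $t$ contains no violated row and is not unlucky. So the rows violated by $\bfM^{(t)}$, which include all of $F^{(t)}$, carry at most a $1/(KT)$ fraction of the weight. Line~\ref{line:reweight} therefore multiplies $\norm{\bfu}_1$ by at most $1+1/T$. At the end, every row $i$ satisfies
\[
    K^{|\{t\,:\,i\in F^{(t)}\}|}=\bfu_i\leq\norm{\bfu}_1\leq(1+1/T)^Tn\leq n^2\leq K^{20}.
\]
Thus $i\in F^{(t)}$ in at most $20\leq\eta T$ rounds. In all other rounds $\sigma_i(\bfM^{(t)})\leq1+2\eta$, by \eqref{eq:flag}. Summing \eqref{eq:cs} over those rounds gives, for every $\bfx$,
\[
    \bfx^\top\overline\bfM\bfx\geq\frac{1-\eta}{1+2\eta}\langle\bfa_i,\bfx\rangle^2\geq\frac{\langle\bfa_i,\bfx\rangle^2}{1+4\eta}=\frac{\langle\bfa_i,\bfx\rangle^2}{1+\eps},
\]
where we used $\eta\leq1/4$. This is the left inequality of \eqref{eq:quadratic}. The right inequality holds because $\overline\bfM$ is an average of admissible matrices.

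We turn to the running time. Lemma~\ref{lem:start} costs $O(nd+n^{0.1}d^{\omega+1})$. The $T=O(\eps^{-1})$ calls to Lemma~\ref{lem:flag} have $k=O(\eps^{-2}\log(n/\eps))\leq\poly(\eps^{-1}\log n)$, so together they cost
\[
    O(\eps^{-1}nd)\poly\log(\eps^{-1}\log n)+O(n)\poly(\eps^{-1}\log n)+O(\eps^{-1}d^3).
\]
This also covers inverting $\bfM^{(0)}$, forming $\overline\bfM$, and computing $\bfu$ and its prefix sums once per round. We maintain $\bfM$ and $\bfM^{-1}$ in $O(d^2)$ time per update by the Sherman--Morrison formula. A row is then drawn by binary search in $O(\log n)$ time and scored in $O(d^2)$ time. All batches and updates therefore cost
\[
    O\bigl((s+T)\,m\,(d^2+\log n)\bigr)=O(n^{0.1})\,\eps^{-3}d\,(d^2+\log n)(\log n)\log(n/\eps).
\]
If $d\geq\eps^{-1}\log n$, then $\log n\leq d$ and $\eps^{-1}\leq n$, so this is $O(n^{0.1})d^3\eps^{-3}(\log n)^2$. Otherwise it is $O(n^{0.1})\poly(\eps^{-1}\log n)$. Adding these costs proves the theorem.
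\end{proof}

\begin{Remark}[Weights]
The algorithm of \cite{WY2024} also finds row weights that define its ellipsoid, and we can recover such weights too. Since $\norm{\bfS\bfy}_2^2\leq n\norm{\bfy}_2^2$, we have $\bfM^{(0)}\preceq\frac dn\bfA^\top\bfA$. The matrix $\overline\bfM$ is a convex combination of $\bfM^{(0)}$ and the matrices $d\,\bfa_i\bfa_i^\top$, whose coefficients can be computed in $O(T(n+s))$ time. Replacing $\bfM^{(0)}$ by $\frac dn\bfA^\top\bfA$ in it gives $\bfw\geq0$ with $\norm{\bfw}_1=d$ and $\bfA^\top\diag(\bfw)\bfA\succeq\overline\bfM$. This matrix is admissible, so it also satisfies \eqref{eq:quadratic}.
\end{Remark}

\begin{Remark}[Lower rank]\label{rem:rank}
If $\bfA$ has rank $\rho<d$, then $P$ and $Q$ are cylinders. Under \eqref{eq:start}, the range of $\bfM^{(0)}$ is the row space of $\bfA$, and the proof applies with inverses and determinants taken on that space. In the proof of Lemma~\ref{lem:updates}, the terms $d\ln(1+\eta/d)$ and $d\ln(2qn^3)$ become $\rho\ln(1+\eta/d)$ and $\rho\ln(2qn^3)$, which only helps.
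\end{Remark}

\section{Future directions}

After its initial sketch, our algorithm needs all of $\bfA$ for only one purpose, which is to separate scores above $1+2\eta$ from scores at most $1+\eta$. It does so $O(\eps^{-1})$ times. Woodruff and Yasuda \cite{WY2024} ask whether fast matrix multiplication can be avoided, and whether time $\tilde O(nd)+\tilde O(n)\poly(\eps^{-1})$ is possible. We settle neither question. For the second, the factor $\eps^{-1}$ in our leading term comes only from the number of rounds, which suggests the following problem.

\begin{Question}
Can \eqref{eq:guarantee} be achieved with $\poly\log(n/\eps)$ calls to Lemma~\ref{lem:flag}, together with $\tilde O(nd)+\tilde O(n)\poly(\eps^{-1})+n^{0.1}\poly(d\eps^{-1}\log n)$ further time?
\end{Question}

\end{document}
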